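# The Cost of One Worker per Question in Parallel Task Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable task routers for crowdsourcing cap the number of workers who may hold a question at once, usually at one. This paper determines what the cap costs in the *error exponent*, the rate at which wrong answers disappear as rounds go by. We consider binary questions with uniform priors, known accuracies, and a fresh pool with the same skills in every round. For any skills, difficulties and cap, we find the best exponent available to a router that is not told the horizon. For equally difficult questions we show that knowing the horizon does not help, and that greedy routing by information gain is optimal if experts choose first. If novices choose first and the cap is one, the greedy exponent is at most the Chernoff information of the single weakest worker. On a large platform with identical workers, identical questions and $\lambda\le1$ workers per question, a cap of one costs between $\lambda/(1+\lambda)$ and $\lambda$ of the optimal exponent.

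## Introduction

A crowdsourcing platform that wants to keep its volunteers must give all of them something to do at once. Bragg et al. (2014) formalized this parallel routing problem in their JOCR framework. Their adaptive router, JUGGLER$_{\rm AD}$, goes through the workers in each round and gives each one the question on which her vote is most informative.

Two of its design choices rest on experiments. First, workers choose in order of increasing skill. Second, the scalable versions allow only one worker per question in a round; lifting this cap was seen to help only when there was at least one worker for every four questions. The authors give no guarantee over multiple rounds, which leaves open how much a better router could gain and whether either choice has a price.

In this paper we answer these questions for long horizons, in the model stated in the abstract.

- **The limit.** For arbitrary skills, difficulties and cap, we determine the optimal exponent among routers that do not use the horizon (Theorem 1). All the adaptive routers of Bragg et al. are of this kind.
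- **Where greedy routing is optimal.** For equally difficult questions the limit is explicit and also binds routers that know the horizon (Theorem 2). JUGGLER$_{\rm AD}$ reaches it if experts choose first. Without a cap it does so in any order, and even one-at-a-time hiring does no better (Theorem 3).
- **Where it is not.** For equally difficult questions, a cap of one and novices first, we find the greedy exponent exactly. It can be an arbitrarily small fraction of that of a fixed rotation (Theorem 4).
- **The price of the cap.** We compute it exactly for large platforms with identical workers and questions (Corollary 1). For any skills and difficulties, it does not vanish when the platform is scaled up, even if the horizon is known (Theorem 5).

The lower bounds share one mechanism. A question that looks settled may have been settled wrongly. The cap limits how quickly votes can reverse such a mistake, so work done near the horizon comes too late to repair it.

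## Problem Definition

There are $n\ge2$ questions whose answers $A_q\in\{-1,1\}$ are independent and uniform. Each round brings $k$ new workers with the same skills as before, and we index them by $w=1,\dots,k$. Worker $w$ answers question $q$ correctly with a known probability $P_{qw}\in(\frac12,1)$, independently of everything else. One example is the model of Bragg et al.,
$$P_{qw}=\tfrac12\big(1+(1-d_q)^{1/\gamma_w}\big),\tag{1}$$
with difficulty $d_q\in(0,1)$ and skill $\gamma_w>0$.

An *assignment* is a set $S$ of pairs $(q,w)$ that uses each worker at most once and each question at most $\kappa$ times. We call $\kappa$ the *cap* and assume $\kappa\le k\le\kappa n$. Thus $\kappa=k$ means no cap. In each round a *router* picks an assignment, possibly at random, and then sees the votes.

A vote has *weight* $\ell_{qw}=\ln\frac{P_{qw}}{1-P_{qw}}$. Let $Z_q(t)$ be the weighted sum of the votes on $q$ after $t$ rounds. By Bayes' rule, the answers are independent given the history, and $Z_q(t)$ is the log-odds of $A_q=1$.

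### Optimization Criteria

The expected number of wrong answers after $T$ rounds is
$$R_T=\mathbb E\sum_q\big(1+e^{|Z_q(T)|}\big)^{-1},$$
and the router's *exponent* is $\liminf_{T\to\infty}-\frac1T\ln R_T$.

Let $B_q$ consist of $\kappa$ workers with the largest weights on $q$, and let $L=\max_q\sum_{w\in B_q}\ell_{qw}$. No $Z_q$ moves by more than $L$ in a round. The binary entropy of $\pi\le\frac12$ lies between $\pi$ and $\pi(1+\ln\frac1\pi)$, so the expected residual entropy lies between $R_T$ and $(LT+2)R_T$. The exponent is therefore also the rate at which information gain, the utility of Bragg et al., approaches its maximum.

We measure a vote of weight $\ell$ by the function
$$\Lambda_\ell(p)=\ln\frac{\cosh(\ell/2)}{\cosh((\frac12-p)\ell)}=\int_{|1/2-p|}^{1/2}\ell\tanh(v\ell)\,dv,\qquad 0\le p\le1 .$$
It increases with $\ell$. In $p$ it is strictly concave, symmetric about $\frac12$, and zero at both ends. Its maximum $\Lambda_\ell(\frac12)$ is the vote's Chernoff information, and its initial slope $D_\ell=\ell\tanh(\ell/2)$ is the vote's Kullback–Leibler divergence. Concavity of $\tanh$ on $[0,\infty)$ and of $\Lambda_\ell$ gives
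$$D_\ell\,p(1-p)\le\Lambda_\ell(p)\le D_\ell\min(p,1-p).\tag{2}$$
We write $\Lambda_{qw}$ and $D_{qw}$ when $\ell=\ell_{qw}$, and put $V_q=\sum_{w\in B_q}\Lambda_{qw}$.

### Problem Dimensions

- **Horizon-free vs. horizon-aware.** A horizon-free router is a single rule that runs forever. A horizon-aware router may use a different rule for each $T$.
- **Equal vs. unequal difficulty.** Questions are *equally difficult* if $P_{qw}$ does not depend on $q$. We then drop the index $q$ and number the workers so that $\ell_1\ge\dots\ge\ell_k$.
- **Worker order.** The *greedy router* is JUGGLER$_{\rm AD}$ with cap $\kappa$. It takes the workers in a fixed order. Each receives a question, among those with fewer than $\kappa$ workers, on which her vote adds the most expected information to the votes already seen or requested.

## Offline Allocation

We begin with two facts about a fixed set of votes. The first describes the effect of one assignment. Define
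$$g_p(z)=\frac{h_p(z)}{\cosh(z/2)},\qquad h_p(z)=\begin{cases}\cosh((\frac12-p)z),&0\le p\le\frac12,\\ e^{-(p-\frac12)|z|},&\frac12\le p\le1.\end{cases}$$
For a vector $\mathbf p\ge0$ with $\sum_qp_q\le1$, let $g_{\mathbf p}(Z)=\prod_qg_{p_q}(Z_q)$. Note that $g_{\mathbf p}(0)=1$.

**Lemma 1.** *We have $e^{-\sum_qp_q|Z_q|}\le g_{\mathbf p}(Z)\le e^{2-\sum_qp_q|Z_q|}$. If a round uses assignment $S$ and moves the log-odds from $Z$ to $Z'$, then given the history and $S$,*
$$\mathbb E\,g_{\mathbf p}(Z')\le g_{\mathbf p}(Z)\exp\Big(-\sum_{(q,w)\in S}\Lambda_{qw}(p_q)\Big),$$
*with equality if every $p_q\le\frac12$.*

*Proof.* Let $x=e^{-|z|}$. Then $g_p(z)e^{p|z|}$ equals $(1+x^{1-2p})/(1+x)$ for $p\le\frac12$, and $2/(1+x)$ for $p\ge\frac12$. Both lie in $[1,1+2p]$; for the first, use $x^{1-2p}\le(1-2p)x+2p$. Multiplying over $q$ proves the first claim.

A vote of weight $\ell$ moves $z$ to $z\pm\ell$ with probability $\frac{\cosh((z\pm\ell)/2)}{2\cosh(z/2)\cosh(\ell/2)}$. The new value of $g_p$ therefore has mean
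$$\frac{h_p(z+\ell)+h_p(z-\ell)}{2\cosh(z/2)\cosh(\ell/2)} .$$
For $p\le\frac12$ the numerator equals $2h_p(z)\cosh((\frac12-p)\ell)$. For $p>\frac12$ it is at most this, since by symmetry we may take $z\ge0$ and use $|z\pm\ell|\ge z\pm\ell$. Now reveal the votes of $S$ one at a time. □

The second fact limits how well a fixed list of votes can correct a question. For a list $U$ of weights, let $\Lambda_U=\sum_{\ell\in U}\Lambda_\ell$. Let $r(y,U)$ be the Bayes error on a question that starts at log-odds $y\ge0$ and receives these votes.

**Lemma 2.** *For every $\theta\in[0,1]$,*
$$r(y,U)\ge\tfrac12\exp\Big(-\theta y-\Lambda_U(\theta)-|y+\Lambda_U'(\theta)|-\big(\textstyle\sum_{\ell\in U}\ell^2\big)^{1/2}\Big).$$

*Proof.* Let $W$ be the weighted sum of the votes, and let $\mathbb E_+$ denote expectation given the answer $+1$. This answer has prior probability at least $\frac12$, so $r(y,U)\ge\frac12\mathbb E_+\min(1,e^{-y-W})$.

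Since $\mathbb E_+e^{-\theta W}=e^{-\Lambda_U(\theta)}$, the density $e^{-\theta W+\Lambda_U(\theta)}$ defines a new law, with expectation $\mathbb E_\theta$. Under it the votes are independent, and $W$ has mean $\Lambda_U'(\theta)$ and variance at most $\sum\ell^2$. Because $e^{\theta x}\min(1,e^{-x})\ge e^{-|x|}$,
$$r(y,U)\ge\tfrac12e^{-\theta y-\Lambda_U(\theta)}\,\mathbb E_\theta e^{-|y+W|}.$$
Apply Jensen's inequality and $\mathbb E_\theta|y+W|\le|y+\Lambda_U'(\theta)|+(\sum\ell^2)^{1/2}$. □

With $p=\theta=\frac12$ and $y=0$, the lemmas recover the exponent of Chernoff (1952) for a fixed schedule. In particular, rotating the workers through equally difficult questions has exponent $\frac1n\sum_w\Lambda_w(\frac12)$.

## Adaptive (Online) Allocation

No router can do more for a question than to give it its best workers in every remaining round. Let $r_q(y,s)=r(y,U)$, where $U$ consists of $s$ rounds of votes from $B_q$.

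**Lemma 3.** *The function $r_q$ is nonincreasing in $y$ and in $s$. For any router, given the first $t$ rounds, the probability of error on $q$ after $s$ more rounds is at least $r_q(|Z_q(t)|,s)$. Moreover, for $\theta\in[0,1]$,*
$$r_q(y,s)\ge\tfrac12\exp\big(-\theta y-sV_q(\theta)-|y+sV_q'(\theta)|-L\sqrt s\big).\tag{3}$$

*Proof.* The Bayes error is a concave, symmetric function of the prior probability, and extra votes cannot raise it. This gives monotonicity.

An observer who receives the votes of $B_q$ in every round can simulate the router. She matches the workers it sends to $q$ with distinct members of $B_q$ who are at least as accurate, and adds noise to their votes. She samples the other answers and their votes herself, since given the history they are independent of $A_q$. So the router's error is at least her Bayes error. Inequality (3) is Lemma 2. □

### Arbitrary Skills and Difficulties

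Let $F(\mathbf p)=\max_S\sum_{(q,w)\in S}\Lambda_{qw}(p_q)$, where $S$ ranges over assignments. For $\kappa=1$ this is the value of a maximum-weight matching. Define
$$E^*=\max_{\theta\in[1/2,1]^n}\ \min_{\mu}\ F(\mu_1\theta_1,\dots,\mu_n\theta_n),\tag{4}$$
where $\mu$ ranges over probability distributions on the questions.

> **Algorithm 1** An optimal horizon-free router
>
> **Input:** a maximizer $\theta$ of (4)
>
> **for** blocks $i=1,2,\dots$ **do**
> 1. Set $\beta_i=i^{3/2}$ and $\mu_q\propto\exp(-\theta_q|Z_q|/\beta_i)$.
> 2. Find an assignment $S$ attaining $F(\mu_1\theta_1,\dots,\mu_n\theta_n)$.
> 3. Use $S$ for the next $i$ rounds.

**Theorem 1.** *No horizon-free router has an exponent above $E^*$, and Algorithm 1 has exponent $E^*$.*

*Proof. The limit.* Suppose a horizon-free router has exponent $E'>E^*$, and fix $E\in(E^*,E')$. Lemma 3 with $y=0$ and $\theta=\frac12$ gives $E'\le V_q(\frac12)$ for every $q$. So there are $\theta_q\in(\frac12,1)$ with $V_q(\theta_q)=E$, and $b_q=-V_q'(\theta_q)$ is positive.

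By (4), some $\mu$ has $F(\mathbf p)\le E^*$, where $p_q=\mu_q\theta_q$. Every $p_q$ is below $\frac12$, since otherwise $F(\mathbf p)\ge V_q(p_q)\ge V_q(\theta_q)=E$. The equality case of Lemma 1 then gives $\mathbb E\,g_{\mathbf p}(Z(t))\ge e^{-tE^*}$. Since a minimum is at most an average,
$$\mathbb E\exp\big(-\min_q\theta_q|Z_q(t)|\big)\ge e^{-2-tE^*}.\tag{5}$$

Let $q$ attain this minimum, and put $y=|Z_q(t)|\le Lt$ and $\sigma=\lceil y/b_q\rceil=O(t)$. For every integer $s\ge0$, Lemma 3 gives
$$R_{t+s}\ge\mathbb E\big[\mathbf 1\{\sigma=s\}\,e^{-\theta_qy}\big]\,e^{-sE-O(\sqrt t)},$$
with a constant that does not depend on $s$. Multiply by $e^{(t+s)E}$, sum over $s$, and use (5):
$$\sum_{T\ge t}e^{TE}R_T\ge e^{t(E-E^*)-O(\sqrt t)}.$$
The right side tends to infinity with $t$. The left side is the tail of a convergent series, because $E<E'$. This is a contradiction.

*The router.* Let $u_q=\theta_q|Z_q|$ and $\varphi_\beta(u)=-\beta\ln\big(\frac1n\sum_qe^{-u_q/\beta}\big)$. Then $\varphi_\beta(0)=0$ and $\varphi_\beta(u)\le\min_qu_q+\beta\ln n$. By the power mean inequality, $\varphi_\beta$ is nondecreasing in $\beta$.

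Block $i$ changes $u$ by a vector $\xi$ with $|\xi_q|\le iL$. The lemma of Hoeffding (1963) says that $\ln\mathbb Ee^X\le\mathbb EX+a^2/2$ whenever $|X|\le a$. Hence
$$\varphi_{\beta_i}(u+\xi)-\varphi_{\beta_i}(u)=-\beta_i\ln\sum_q\mu_qe^{-\xi_q/\beta_i}\ge\sum_q\mu_q\xi_q-\tfrac12L^2\sqrt i .$$
By Lemma 1 with $p_q=\mu_q\theta_q$, the conditional mean of $e^{-\sum_q\mu_q\xi_q}$ is at most $e^{2-iE^*}$. So after $m$ blocks,
$$\mathbb E\,e^{-\varphi_{\beta_m}(u)}\le\exp\big(-E^*m(m+1)/2+2m+L^2m^{3/2}\big).$$
The posterior expected number of errors is at most $ne^{-\min_qu_q}\le n^{1+\beta_m}e^{-\varphi_{\beta_m}(u)}$. The first $T$ rounds contain $m\le\sqrt{2T}$ complete blocks, which cover at least $T-m$ rounds, and $R_T$ is nonincreasing. Thus $R_T\le\exp(-E^*T+O(T^{3/4}))$. □

### Equally Difficult Questions

When only the skills vary, the limit becomes a one-dimensional problem. Define
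$$G_j(\theta)=\sum_{w\le\min(j\kappa,k)}\Lambda_w(\theta/j),\qquad E_\kappa=\max_{1/2\le\theta\le1}\ \min_{1\le j\le n}G_j(\theta).$$
The term $G_j$ describes $j$ questions that fall behind together and receive the best workers that the cap allows.

**Theorem 2.** *For equally difficult questions, every router, horizon-aware or not, satisfies*
$$R_T\ge\tfrac12\exp\big(-E_\kappa T-L\sqrt T-2L-2\big)\qquad\text{for all }T\ge1.$$

*Proof.* On $[\frac12,1]$ the function $G_1=V$ decreases to zero, while $\min_{j\ge2}G_j$ is continuous, positive and increasing. If $V(\frac12)\le\min_{j\ge2}G_j(\frac12)$, then $E_\kappa=V(\frac12)$, and Lemma 3 with $y=0$ and $\theta=\frac12$ proves the claim.

Otherwise $V(\theta)=G_j(\theta)=E_\kappa$ for some $\theta\in(\frac12,1)$ and $j\ge2$. Let $b=-V'(\theta)\in(0,L]$. Fix a set $J$ of $j$ questions, and put
$$Y_t=\min_{q\in J}|Z_q(t)|,\qquad\tau=\min\{t:Y_t\ge b(T-t)\}.$$
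Then $1\le\tau\le T$. The difference $Y_t-b(T-t)$ grows by at most $2L$ in a round, so at time $\tau$ it lies in $[0,2L]$. Applying Lemma 3 at time $\tau$ to the question that attains $Y_\tau$ gives
$$R_T\ge\tfrac12e^{-E_\kappa T-L\sqrt T-2L}\ \mathbb E\,e^{\tau E_\kappa-\theta Y_\tau}.$$

Let $p_q=\theta/j\le\frac12$ on $J$ and $p_q=0$ elsewhere. An assignment sends at most $\min(j\kappa,k)$ workers to $J$, so $\sum_{(q,w)\in S}\Lambda_w(p_q)\le G_j(\theta)=E_\kappa$. By the equality case of Lemma 1, $M_t=e^{tE_\kappa}g_{\mathbf p}(Z(t))$ is a submartingale. Optional stopping gives $1\le\mathbb EM_\tau\le e^2\,\mathbb Ee^{\tau E_\kappa-\theta Y_\tau}$. □

This finite-horizon bound also holds for a fixed pool whose members may not answer a question twice, since that rule only removes options from the router.

We now show that the greedy router can match the bound.

**Lemma 4.** *Let the questions be equally difficult, and fix any worker order and $\theta\in[\frac12,1]$. Let $m_j$ be the sum of $\Lambda_w(\theta/j)$ over the first $\min(j\kappa,k)$ workers in that order. Then the greedy router has exponent at least $m=\min_{1\le j\le n}m_j$.*

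*Proof.* The information in one vote is a strictly concave, symmetric function of the posterior probability. It vanishes at $0$ and $1$, with finite slope there. So it strictly decreases in $|z|$ and lies within constant factors of $e^{-|z|}$. Votes already requested replace $z$ by an average over values within $L$ of $z$, which changes only the constants. Hence there is a $C>0$ such that no worker takes $q'$ while some $q$ with $|Z_q|+C<|Z_{q'}|$ has room.

Call a nonempty set $J$ *separated* if $|Z_q|+C<|Z_{q'}|$ for all $q\in J$ and $q'\notin J$. A separated set of size $j$ receives the first $\min(j\kappa,k)$ workers. For $\beta>C$, define
$$\Phi_J=e^{\beta|J|}\prod_{q\in J}g_{\theta/|J|}(Z_q),\qquad\Phi=\sum_{J\ne\emptyset}\Phi_J,\qquad\psi_J=\beta|J|^2-\theta\sum_{q\in J}|Z_q| .$$
By Lemma 1, $\psi_J\le|J|\ln\Phi_J\le\psi_J+2|J|$. The same lemma shows that in one round no $\Phi_J$ grows in expectation, and that each separated $\Phi_J$ shrinks in expectation to at most $e^{-m}\Phi_J$.

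It remains to show that the other sets carry little weight. Let $J$ have size $j$ and not be separated. Choose $q\in J$ and $q'\notin J$ with $|Z_{q'}|\le|Z_q|+C$. Since $(j-1)^2+(j+1)^2=2j^2+2$ and $\psi_\emptyset=0$,
$$2j\ln\Phi\ \ge\ \psi_{J\setminus\{q\}}+\psi_{J\cup\{q'\}}\ \ge\ 2\psi_J+2\beta-C\ \ge\ 2j\ln\Phi_J-4j+\beta .$$
So the sets that are not separated contribute at most $\delta\Phi$ in total, where $\delta=2^ne^{2-\beta/(2n)}$.

Each round therefore multiplies $\mathbb E\Phi$ by at most $e^{-m}+\delta$. The singleton terms show that $R_T\le\mathbb E\Phi$ at time $T$, so the exponent is at least $-\ln(e^{-m}+\delta)$. The router does not depend on $\beta$, and we may let $\beta\to\infty$. □

**Theorem 3.** *Let the questions be equally difficult.*

*(a) For every cap, the greedy router with experts first has the optimal exponent $E_\kappa$.*

*(b) Without a cap, every worker order has exponent $E_k=\sum_w\Lambda_w\big(\frac1{n+1}\big)$. No router does better even if it may hire the same $kT$ workers one at a time, in any order.*

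*Proof.* With experts first, or with $\kappa=k$, we have $m_j=G_j(\theta)$, so Lemma 4 matches Theorem 2. For $\kappa=k$ we have $\min_{j\ge2}G_j=G_n$. This crosses $G_1$ at $\theta=\frac n{n+1}$, where $\theta/n=1-\theta$. The formula for $E_k$ follows.

For one-at-a-time hiring, repeat the proof of Theorem 2 with this $\theta$ and with $J$ the set of all questions. Let $U_t$ list the workers not yet hired after $t$ votes. (We may assume all are eventually hired.) Stop at the first $t$ with $Y_t\ge-\Lambda_{U_t}'(\theta)$; the overshoot is again at most $2L$. As in Lemma 3, the remaining error is at least $r(Y_\tau,U_\tau)$, so Lemma 2 gives
$$R_T\ge\tfrac12e^{-2L-L\sqrt T}\,\mathbb E\,e^{-\theta Y_\tau-\Lambda_{U_\tau}(\theta)}.$$
Because $\Lambda_w(\theta/n)=\Lambda_w(\theta)$, the process $e^{-\Lambda_{U_t}(\theta)}g_{\mathbf p}(Z(t))$ is a martingale that starts at $e^{-E_kT}$. The last expectation is thus at least $e^{-2-E_kT}$. □

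## Scalability

By Theorem 3(b), parallel rounds alone do not lower the exponent for equally difficult questions. We now turn to the effects of the cap.

**Letting Novices Choose First.** With a cap of one, the first worker to choose takes the most uncertain question and keeps everyone else away from it. For equally difficult questions, the capped JUGGLER$_{\rm AD}$ and the uncertainty-based benchmark of Bragg et al. both give this role to the least skilled worker.

**Theorem 4.** *For equally difficult questions and $\kappa=1$, the greedy router with novices first has exponent exactly*
$$\max_{1/2\le\theta\le1}\min\Big\{\Lambda_k(\theta),\ \sum_w\Lambda_w(\theta/n)\Big\}\ \le\ \Lambda_k(\tfrac12),$$
*where worker $k$ is the weakest.*

*Proof.* In Lemma 4, concavity gives $m_j\ge j\Lambda_k(\theta/j)\ge\Lambda_k(\theta)$ for $j\le k$. For $j>k$ we have $m_j\ge\sum_w\Lambda_w(\theta/n)=G_n(\theta)$. So the stated exponent is attained.

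For the converse, let $Y_t=\min_q|Z_q(t)|$, and let $\tilde r(y,s)$ be the Bayes error from log-odds $y$ after $s$ votes of weight $\ell_k$. A vote's information strictly decreases in $|z|$. So in round $t+1$, worker $k$ alone answers a question $q$ with $|Z_q(t)|=Y_t$. Since $Y_{t+1}\le|Z_q(t+1)|$, given the history we have
$$\mathbb E\,\tilde r(Y_{t+1},s-1)\ge\mathbb E\,\tilde r(|Z_q(t+1)|,s-1)=\tilde r(Y_t,s).$$
Thus $\tilde r(Y_t,T-t)$ is a submartingale, and $R_T\ge\mathbb E\,\tilde r(Y_T,0)\ge\mathbb E\,\tilde r(Y_\tau,T-\tau)$ for every stopping time $\tau\le T$. By Lemma 2, $\tilde r$ satisfies (3) with $\Lambda_k$ in place of $V_q$. The proof of Theorem 2 now applies with $\Lambda_k$ in place of $V$, with $G_n$ in place of $\min_{j\ge2}G_j$, and with $J$ the set of all questions. □

If $k\ge2$ and one worker's accuracy approaches $\frac12$, this exponent tends to zero, while that of a fixed rotation does not. The effect is already large for moderate parameters. In model (1), take 16 questions of difficulty $\frac12$, three workers of skill $1$ and one of skill $\frac13$. Their accuracies are $0.75$ and $0.5625$, and our formulas give:

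| Router | Exponent |
|---|---|
| Greedy, no cap (optimal) | 0.094 |
| Greedy, cap of one, experts first (optimal under the cap) | 0.083 |
| Fixed rotation | 0.027 |
| Greedy, cap of one, novices first | 0.008 |

**The Price of the Cap.** Reordering the workers removes the loss in Theorem 4. The gap between the first two rows cannot be removed by any capped router.

**Corollary 1.** *Let all votes have the same weight $\ell$. Fix $\kappa$, and let $n\to\infty$ with $k/(\kappa n)\to\lambda\in(0,1]$. The ratio of the optimal capped exponent to the optimal uncapped exponent tends to*
$$\rho=\max_{1/2\le\theta\le1}\min\Big\{\theta,\ \frac{\Lambda_\ell(\theta)}{\lambda D_\ell}\Big\},\qquad\text{and}\qquad1-\lambda\le\rho\le\frac1{1+\lambda}.$$
*The upper bound is approached as $\ell\to\infty$. For $\lambda\le\frac12$, the lower bound is approached as $\ell\to0$.*

*Proof.* If $j\kappa\le k$, then $G_j(\theta)=\kappa j\Lambda_\ell(\theta/j)\ge G_1(\theta)$. Otherwise $G_j\ge G_n$. Hence
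$$E_\kappa=\max_\theta\min\{\kappa\Lambda_\ell(\theta),\,k\Lambda_\ell(\theta/n)\}.$$
By (2), $k\Lambda_\ell(\theta/n)\to\kappa\lambda D_\ell\theta$ uniformly in $\theta$, and the uncapped exponent tends to $\kappa\lambda D_\ell$. This gives $\rho$.

Substituting the upper bound in (2) for $\Lambda_\ell$ yields $1/(1+\lambda)$. Substituting the lower bound yields $1-\lambda$ for $\lambda\le\frac12$, and $1/(4\lambda)\ge1-\lambda$ otherwise. Finally, $\Lambda_\ell(\theta)/D_\ell$ tends uniformly on $[\frac12,1]$ to $1-\theta$ as $\ell\to\infty$, and to $\theta(1-\theta)$ as $\ell\to0$. □

So there is no positive worker-to-question ratio below which the cap is free. At one worker per four questions, a cap of one requires between a quarter and a third more labor in the limit of small error. A loss persists for arbitrary skills and difficulties. Define
$$K=\min_\mu\sum_w\max_q\mu_qD_{qw},\qquad D_q=\sum_{w\in B_q}D_{qw},$$
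and let $D^+$ and $D^-$ be the largest and smallest $D_q$.

**Theorem 5.** *Let the skills and difficulties be arbitrary.*

*(a) Every router, horizon-aware or not, has exponent at most $K/(1+K/D^+)$.*

*(b) If there is no cap and $K\le D^-/2$, then $E^*\ge K(1-K/D^-)^2$.*

*(c) Let $k\le n$, and replace every worker and question by $N$ copies. As $N\to\infty$, the optimal uncapped exponent tends to $K$. With a cap of one, the exponent is at most $K/(1+K/\max_{q,w}D_{qw})$ for every $N$.*

*Proof.* (a) Let $s=\lfloor TK/(K+D^+)\rfloor$ and $t=T-s$, so that $sD^+\le tK$. A vote by $w$ on $q$ raises $A_qZ_q$ by $D_{qw}$ in expectation. For the $\mu$ that attains $K$, this gives $\sum_q\mu_q\mathbb E[A_qZ_q(t)]\le tK$. Given the history, $A_qZ_q$ has mean $Z_q\tanh(Z_q/2)\ge|Z_q|-1$. So some $q$ has $\mathbb E|Z_q(t)|\le tK+1$.

Put $y=tK+2$. By Markov's inequality, $|Z_q(t)|\le y$ with probability at least $1/y$. Let $s'=\lceil y/D_q\rceil\ge s$. Since $V_q(1)=0$ and $V_q'(1)=-D_q$, Lemma 3 with $\theta=1$ gives
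$$R_T\ge r_q(y,s')/y\ge e^{-tK-O(\sqrt T)}.$$
Finally, $t/T\to D^+/(K+D^+)$.

(b) Let $\varepsilon=K/D^-$, take every $\theta_q=1-\varepsilon$, and let $\mathbf p=(1-\varepsilon)\mu$. If some $p_q\ge\varepsilon$, then (2) gives $F(\mathbf p)\ge V_q(p_q)\ge D^-\varepsilon(1-\varepsilon)=K(1-\varepsilon)$. Otherwise (2) gives $F(\mathbf p)\ge(1-\varepsilon)\sum_w\max_qp_qD_{qw}\ge(1-\varepsilon)^2K$.

(c) The function minimized in $K$ is convex and symmetric in the copies of a question, so some minimizer weights them equally. Hence $K$ does not depend on $N$. Without a cap, $D^-$ grows in proportion to $N$. With a cap of one, $D^+=\max_{q,w}D_{qw}$. Apply (a) and (b). □

## Related Work

Budget bounds for adaptive crowdsourcing (Karger, Oh, and Shah 2014; Khetan and Oh 2016) allow unknown reliabilities, but hold only up to constant factors. Gao, Lu, and Zhou (2016) obtain an exact exponent for aggregating labels that were collected non-adaptively. Hu and Frazier (2016) bound the Bayes-optimal allocation by a Lagrangian relaxation. Manino, Tran-Thanh, and Jennings (2016) come closest to our greedy analysis. They observe that information gain reduces to uncertainty sampling for equally difficult questions, and study the resulting random walk when workers arrive one at a time. We know of no earlier exact exponent for adaptive routing under a per-round cap.

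With a single worker per round, neither the cap nor the order plays a role, and our model is a thresholding bandit with known gaps. For Gaussian arms, the lower bound stated by Ouhamma et al. (2021), after Tao et al. (2019), is a factor of four in the exponent from the best fixed allocation. They also report that adaptive rules beat that allocation in simulations. For a single question, Lalitha and Javidi (2016) show that a rarely used second stage of sampling recovers the exponent of a sequential test. The cap is what limits such a second stage here.

Several of our tools are classical: exponential martingales (Wald 1947), tilting (Chernoff 1952), and the comparison of experiments (Blackwell 1953). Our two-phase lower bound resembles the uncertainty-focusing bound for fixed-delay communication (Sahai 2008). Algorithm 1 is modeled on the exponential scheduling rule for queues, whose large-deviation optimality was proved by Stolyar (2008).

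## Conclusions and Future Work

We have determined the best error exponent of horizon-free parallel routing for binary questions with uniform priors, known accuracies and fresh pools. For equally difficult questions, the exponent of the uncapped JUGGLER$_{\rm AD}$ cannot be improved. Under a cap, letting experts choose first is optimal, while letting novices choose first can lose an unbounded factor.

Exponents describe long horizons, so these results do not contradict the short-horizon experiments of Bragg et al., which also mixed easy and hard questions. It would be useful to know at what accuracy the better order changes. For horizon-aware routers with unequal difficulties we have only bounds: the optimum lies between $E^*$ and the value in Theorem 5(a). We also leave open the complexity of computing the maximizer in (4).
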